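\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Scaling Argument for Multiplicative Updates\\
in $\beta$-NMF under Disjoint Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonnegative matrix factorization (NMF) models prescribe the weighted sums of disjoint groups of entries of the factors. For penalized $\beta$-divergences with $\beta<2$, Leplat, Gillis and Idier showed that multiplicative updates can enforce such constraints and remain monotone: each constraint has a unique Lagrange multiplier, to which Newton's method converges quadratically. In this paper, we give a short and self-contained proof of this result. It rests on one inequality, which describes how the second derivative of the majorizer changes when its argument is rescaled. This inequality replaces complete monotonicity, the second-order calculus of inverse functions, and the appeal to a convergence theorem for Newton's method. It also yields an explicit constant of quadratic convergence that does not depend on the starting point.
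\end{abstract}
\textbf{Keywords}: nonnegative matrix factorization, $\beta$-divergences, majorization-minimization, Lagrange multipliers, Newton's method

\section{Introduction}

Nonnegative matrix factorization (NMF) looks for $W\in\mathbb{R}_+^{F\times K}$ and $H\in\mathbb{R}_+^{K\times N}$ whose product is close to a data matrix $V\in\mathbb{R}_+^{F\times N}$. In $\beta$-NMF, the error is $D_\beta(V|WH)=\sum_{f,n}d_\beta(v_{fn}|[WH]_{fn})$, where
\begin{equation}\label{eq:d}
d_\beta(v|x)=\int_v^x\big(s^{\beta-1}-v\,s^{\beta-2}\big)\,ds .
\end{equation}
The values $\beta=1$ and $\beta=0$ give the Kullback-Leibler (KL) and Itakura-Saito divergences. Throughout, $\beta$ is any real number smaller than $2$. The classical algorithms are the multiplicative updates (MU)~\cite{LS,FI}, which alternate between the factors and minimize at each step a separable upper bound on the objective, called a majorizer.

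Leplat, Gillis and Idier~\cite{LGI} extended the MU to penalized problems with linear equality constraints on disjoint sets of entries. Their main result consists of Propositions~1--3 of~\cite{LGI} and the descent property derived from them:
\begin{itemize}
\item[(a)] for each admissible multiplier, the Lagrangian of the majorizer has a unique positive minimizer;
\item[(b)] exactly one multiplier makes this minimizer feasible, and it gives the unique constrained minimizer of the majorizer;
\item[(c)] from any larger admissible value, Newton's method decreases to this multiplier quadratically;
\item[(d)] the resulting updates are feasible and do not increase the objective.
\end{itemize}
Their proof starts from a convex-concave splitting of $d_\beta$, with four regimes for $\beta<2$. For (c), it shows that the convex part has a completely monotonic second derivative, deduces that the derivative of the majorizer is concave, differentiates its inverse twice, and obtains the rate from a theorem in~\cite{OR}.

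We know of no other proof of the full statement. The papers~\cite{MGF,LHOG} refer to~\cite{LGI} for it. For the KL divergence with a positive lower bound on the variables, the multiplier is obtained from strong duality in~\cite{HLG} and from the optimality conditions in~\cite{PTHO}; both compute it by bisection instead of Newton's method.

\paragraph{Outline and contribution}
In Section~\ref{sec:main}, we prove (a)--(d) for the same majorizer, the same penalties and the same range of $\beta$ as in~\cite{LGI}, using only one-variable calculus and Jensen's inequality.
\begin{itemize}
\item We first write the majorizer of~\cite{FI,LGI} with a single formula for all $\beta<2$, in the manner of Yang and Oja~\cite{YO}. Its second derivative is a sum of three monomials, which gives the scaling inequality~\eqref{eq:scale}.
\item We then obtain (a) and (b) together by inverting the first derivative (Proposition~\ref{prop:mult}). This step is classical in resource allocation~\cite{PS} and is also used in~\cite{LGI}.
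\item Our contribution is the proof of (c). Applied term by term, the scaling inequality directly bounds the ratio of two consecutive Newton errors. This one bound gives monotonicity, convergence and the quadratic rate (Proposition~\ref{prop:newton}). The general idea of analyzing Newton's method through ratios of second derivatives is known; see Karimireddy, Stich and Jaggi~\cite{KSJ}, who use it to obtain linear rates.
\end{itemize}
Claim (d) is Proposition~\ref{prop:descent}. Section~\ref{sec:show}, which is not needed for (a)--(d), makes the constant in (c) explicit. The variant with quadratic constraints in~\cite[Section~5]{LGI} is a separate computation, and we do not consider it.

\section{Analysis of the MU under disjoint linear equality constraints and penalization}\label{sec:main}

Transposition exchanges the roles of the two factors, so we fix $W$ and consider
\begin{equation}\label{eq:pb}
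\min_{H\geq0}\ \Psi(H)=D_\beta(V|WH)+\lambda\Phi(H)
\quad\text{such that}\quad
\boldsymbol{\gamma}_j^TH(\mathcal{B}_j)=c_j\ \text{ for }1\leq j\leq J .
\end{equation}
Here $\lambda\geq0$, the index sets $\mathcal{B}_j$ are nonempty and disjoint, $H(\mathcal{B}_j)$ is the vector of the entries of $H$ indexed by $\mathcal{B}_j$, the vectors $\boldsymbol{\gamma}_j$ have positive entries, and $c_j>0$. We denote the current iterate by $\widetilde H$ and set $P=\nabla\Phi(\widetilde H)$. The hypothesis on the penalty is that of~\cite{LGI}.

\begin{assumption}\label{ass}
The function $\Phi$ is bounded below on $\mathbb{R}_+^{K\times N}$. For each $\widetilde H$, there are numbers $L_{kn}$ such that, for all $H\geq0$,
\[
\Phi(H)-\Phi(\widetilde H)\leq\sum_{k,n}\Big(P_{kn}(h_{kn}-\widetilde h_{kn})+\frac{L_{kn}}2(h_{kn}-\widetilde h_{kn})^2\Big).
\]
\end{assumption}

Sending one entry of $H$ to infinity shows that $L_{kn}\geq0$, and that $P_{kn}\geq0$ whenever $L_{kn}=0$.

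As usual for MU, $W$ and $\widetilde H$ have positive entries and $V$ has no zero row or column. If $\beta\leq0$, we take $V$ with positive entries, so that the objective is finite.

\subsection{The majorizer and its scaling property}

Let $\widetilde V=W\widetilde H$, $b=\max(\beta,1)$ and $\ell_s(u)=\int_1^ux^{s-1}dx$. With the positive numbers
\[
C_{kn}=\sum_fw_{fk}\,v_{fn}\,\widetilde v_{fn}^{\,\beta-2},
\qquad
D_{kn}=\sum_fw_{fk}\,\widetilde v_{fn}^{\,\beta-1},
\]
define, for each pair $q=(k,n)$ and for $y>0$,
\[
g_q(y)=\widetilde h_q\Big(D_q\,\ell_b\big(y/\widetilde h_q\big)-C_q\,\ell_{\beta-1}\big(y/\widetilde h_q\big)\Big)
+\lambda P_q(y-\widetilde h_q)+\frac{\lambda L_q}2(y-\widetilde h_q)^2 .
\]
These functions form a majorizer:
\begin{equation}\label{eq:major}
g_q(\widetilde h_q)=0
\qquad\text{and}\qquad
\Psi(H)-\Psi(\widetilde H)\leq\sum_qg_q(h_q)\quad\text{for all }H>0 .
\end{equation}
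We recall the standard argument~\cite{FI}. For $\beta\leq1$, the concave function $\ell_\beta$ lies below its tangent $\ell_1$, so $\ell_\beta\leq\ell_b$ for every $\beta$. By~\eqref{eq:d}, it follows that
\[
d_\beta(v_{fn}|\widetilde v_{fn}u)-d_\beta(v_{fn}|\widetilde v_{fn})
\leq\widetilde v_{fn}^{\,\beta}\,\ell_b(u)-v_{fn}\widetilde v_{fn}^{\,\beta-1}\ell_{\beta-1}(u).
\]
The right-hand side is convex in $u$, since $b\geq1>\beta-1$. The value $u=[WH]_{fn}/\widetilde v_{fn}$ is the average of the ratios $h_{kn}/\widetilde h_{kn}$ with weights $w_{fk}\widetilde h_{kn}/\widetilde v_{fn}$. Applying Jensen's inequality, summing over $f,n$ and using Assumption~\ref{ass} gives~\eqref{eq:major}.

The rest of the analysis uses only the derivatives
\begin{align}
g_q'(y)&=-C_q\big(y/\widetilde h_q\big)^{\beta-2}+D_q\big(y/\widetilde h_q\big)^{b-1}+\lambda L_q(y-\widetilde h_q)+\lambda P_q,\label{eq:g1}\\
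g_q''(y)&=(2-\beta)\,C_q\widetilde h_q^{\,2-\beta}\,y^{\beta-3}+(b-1)\,D_q\widetilde h_q^{\,1-b}\,y^{b-2}+\lambda L_q .\label{eq:g2}
\end{align}
The three monomials in~\eqref{eq:g2} have nonnegative coefficients and exponents in $[\beta-3,0]$, and the first is positive and strictly decreasing. Hence $g_q''>0$, and comparing the monomials one at a time gives the \emph{scaling inequality}
\begin{equation}\label{eq:scale}
\Big(\frac zy\Big)^{3-\beta}\leq\frac{g_q''(y)}{g_q''(z)}<1
\qquad\text{for }0<z<y .
\end{equation}

\begin{remark}
In~\cite{LGI}, the convex part of $d_\beta(v|x)$ has derivative $-vx^{\beta-2}$ if $\beta\leq1$, and $x^{\beta-1}-vx^{\beta-2}$ if $1<\beta<2$. Carrying out the sum over $f$ in the derivative of their majorizer gives~\eqref{eq:g1}, so the two majorizers agree up to a constant. Moreover, Propositions~\ref{prop:mult} and~\ref{prop:newton} below use the positivity of the data only through $\widetilde h_q,C_q,D_q>0$ for the pairs $q=(k,n)$ involved. They therefore hold under the hypothesis of~\cite{LGI}, namely $\widetilde h_{kn},v_{fn},w_{fk}>0$ for these pairs and all $f$.
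\end{remark}

\subsection{Computing the Lagrange multipliers}\label{sec:lag}

Since the sets $\mathcal{B}_j$ are disjoint, the majorizer can be minimized one constraint at a time. Dropping the index $j$, we must solve
\begin{equation}\label{eq:block}
\min_{y\geq0}\ \sum_{q\in\mathcal{B}}g_q(y_q)
\quad\text{such that}\quad
\sum_{q\in\mathcal{B}}\gamma_qy_q=c ,
\end{equation}
where $g_q(0)$ is the limit of $g_q$ at $0$, possibly $+\infty$. By~\eqref{eq:g1}, $g_q'(y)/\gamma_q$ tends to $-\infty$ as $y\to0$, and its limit as $y\to\infty$ is
\[
t_q=\begin{cases}(D_q+\lambda P_q)/\gamma_q&\text{if }\beta\leq1\text{ and }\lambda L_q=0,\\ \infty&\text{otherwise.}\end{cases}
\]
As $g_q''>0$, the function $g_q'/\gamma_q$ has a strictly increasing $C^1$ inverse $y_q^\star$, which maps $(-\infty,t_q)$ onto $(0,\infty)$. For $\mu<t:=\min_{q\in\mathcal{B}}t_q$, define the residual $r$ by
\begin{equation}\label{eq:r}
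r(\mu)=\sum_{q\in\mathcal{B}}\gamma_q\,y_q^\star(\mu)-c,
\qquad\text{so that}\qquad
r'(\mu)=\sum_{q\in\mathcal{B}}\frac{\gamma_q^2}{g_q''\big(y_q^\star(\mu)\big)}>0 .
\end{equation}

\begin{proposition}\label{prop:mult}
For $\mu<t_q$, the point $y_q^\star(\mu)>0$ is the unique minimizer of $g_q(y)-\mu\gamma_qy$ on $[0,\infty)$. The function $r$ has a unique root $\mu^\star$ in $(-\infty,t)$, and $y^\star(\mu^\star)$ is the unique solution of~\eqref{eq:block}.
\end{proposition}

\begin{proof}
The derivative $g_q'(y)-\mu\gamma_q$ is negative before $y_q^\star(\mu)$ and positive after it, which proves the first claim. The function $r$ is continuous and strictly increasing. It tends to $-c$ at $-\infty$, and to $\infty$ at $t$ because of any term with $t_q=t$. So it has exactly one root. On the feasible set, the objective of~\eqref{eq:block} equals $\mu^\star c+\sum_q\big(g_q(y_q)-\mu^\star\gamma_qy_q\big)$, and the feasible point $y^\star(\mu^\star)$ is the only point that minimizes every term.
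\end{proof}

We now turn to Newton's method. For $\mu\in[\mu^\star,t)$, let
\begin{equation}\label{eq:theta}
\theta(\mu)=\max_{q\in\mathcal{B}}\left[1-\Big(\frac{y_q^\star(\mu^\star)}{y_q^\star(\mu)}\Big)^{3-\beta}\right].
\end{equation}
This function is increasing and takes its values in $[0,1)$.

\begin{proposition}\label{prop:newton}
For any $\mu_0\in(\mu^\star,t)$, the iterates $\mu_{i+1}=\mu_i-r(\mu_i)/r'(\mu_i)$ are well defined and satisfy
\begin{equation}\label{eq:step}
0<\frac{\mu_{i+1}-\mu^\star}{\mu_i-\mu^\star}\leq\theta(\mu_i).
\end{equation}
They decrease to $\mu^\star$, and the convergence is quadratic.
\end{proposition}

\begin{proof}
Suppose that $\mu_i\in(\mu^\star,t)$. By the mean value theorem, $r(\mu_i)=r'(\xi)(\mu_i-\mu^\star)$ for some $\xi\in(\mu^\star,\mu_i)$, so the ratio in~\eqref{eq:step} equals $1-r'(\xi)/r'(\mu_i)$. Apply~\eqref{eq:scale} with $z=y_q^\star(\xi)>y_q^\star(\mu^\star)$ and $y=y_q^\star(\mu_i)$. It shows that each term of $r'(\xi)$ in~\eqref{eq:r} is the corresponding term of $r'(\mu_i)$ times a factor in $[1-\theta(\mu_i),1)$. Thus $r'(\xi)/r'(\mu_i)$ lies in the same interval, which is~\eqref{eq:step}.

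By induction, the iterates decrease and $0<\mu_i-\mu^\star\leq\theta(\mu_0)^i(\mu_0-\mu^\star)\to0$. Each bracket in~\eqref{eq:theta} is $C^1$ and vanishes at $\mu^\star$, so $\theta(\mu)\leq M(\mu-\mu^\star)$ on $[\mu^\star,\mu_0]$ for some $M$. Then~\eqref{eq:step} gives $\mu_{i+1}-\mu^\star\leq M(\mu_i-\mu^\star)^2$.
\end{proof}

\paragraph{Discussion}
Proposition~\ref{prop:mult} contains Propositions~1 and~2 of~\cite{LGI}, and Proposition~\ref{prop:newton} contains their Proposition~3. The two halves of~\eqref{eq:scale} have distinct roles. The upper bound keeps the iterates to the right of the root; it expresses the convexity of $r$, which~\cite{LGI} reaches through complete monotonicity and the second derivative of an inverse function. The lower bound gives both convergence and its rate, and takes the place of the theorem from~\cite{OR}. Neither $g_q'''$ nor $r''$ is used, and the two proofs do not distinguish cases according to $\beta$ or to the penalty.

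\subsection{Feasibility and monotonicity of the updates}

The update $\widehat H$ is defined on each $\mathcal{B}_j$ as the solution $y^\star(\mu^\star)$ of~\eqref{eq:block}. For a pair $q$ that belongs to no constraint, we take $\gamma_q=1$ and $\widehat h_q=y_q^\star(0)$, the minimizer of $g_q$. This is well defined because $t_q>0$: indeed $D_q>0$, and $\lambda L_q=0$ implies $\lambda P_q\geq0$.

\begin{proposition}\label{prop:descent}
The matrix $\widehat H$ has positive entries and satisfies the constraints of~\eqref{eq:pb}. If $\widetilde H$ satisfies them too, then $\Psi(\widehat H)\leq\Psi(\widetilde H)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:mult}, $\widehat H$ is positive and feasible, and it minimizes $\sum_qg_q(h_q)$ among feasible matrices. If $\widetilde H$ is feasible,~\eqref{eq:major} gives
$\Psi(\widehat H)-\Psi(\widetilde H)\leq\sum_qg_q(\widehat h_q)\leq\sum_qg_q(\widetilde h_q)=0$.
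\end{proof}

The same statement holds for $W$, with its own penalty and constraints. From any positive initialization, the alternating scheme is therefore feasible after one pass, and the objective never increases once the iterates are feasible. This completes the proof of (a)--(d).

\section{Showcase: an explicit rate for Newton's method}\label{sec:show}

The constant $M$ above, like the one implicit in~\cite{LGI}, depends on $\mu_0$. Formula~\eqref{eq:theta} allows us to remove this dependence.

\begin{proposition}\label{prop:kappa}
For every $\mu_0\in(\mu^\star,t)$ and every $i\geq0$,
\[
0<\mu_{i+1}-\mu^\star\leq\kappa\,(\mu_i-\mu^\star)^2,
\qquad\text{where}\quad
\kappa=\frac{3-\beta}{2-\beta}\,\max_{q\in\mathcal{B}}\frac{\gamma_q}{C_q}\Big(\frac{y_q^\star(\mu^\star)}{\widetilde h_q}\Big)^{2-\beta}.
\]
\end{proposition}

\begin{proof}
Let $z=y_q^\star(\mu^\star)$ and $y=y_q^\star(\mu_i)$. All terms of~\eqref{eq:g1} are nondecreasing, so keeping only the first gives
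\[
\gamma_q(\mu_i-\mu^\star)=g_q'(y)-g_q'(z)\geq C_q\big(\widetilde h_q/z\big)^{2-\beta}\big(1-(z/y)^{2-\beta}\big).
\]
By Bernoulli's inequality, $1-(z/y)^{3-\beta}\leq\frac{3-\beta}{2-\beta}\big(1-(z/y)^{2-\beta}\big)$. Hence $\theta(\mu_i)\leq\kappa(\mu_i-\mu^\star)$, and~\eqref{eq:step} concludes the proof.
\end{proof}

Since $y_q^\star(\mu^\star)\leq c/\gamma_q$, the constant $\kappa$ has an upper bound that is known in advance and does not involve the penalty. We illustrate this in the two settings emphasized in~\cite{LGI}.
\begin{itemize}
\item For $\beta\leq1$ and $\lambda=0$, as in simplex-structured $\beta$-NMF, inverting~\eqref{eq:g1} gives the MU of~\cite{LGI} together with its constant:
\[
y_q^\star(\mu)=\widetilde h_q\Big(\frac{C_q}{D_q-\mu\gamma_q}\Big)^{\frac1{2-\beta}},
\qquad
\kappa=\frac{3-\beta}{(2-\beta)(t-\mu^\star)} .
\]
When $\beta=1$ and $|\mathcal{B}|=1$, a direct computation gives $\mu_{i+1}-\mu^\star=(\mu_i-\mu^\star)^2/(t-\mu^\star)$. Thus $\kappa$ cannot in general be lowered by more than a factor of two.
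\item For $\beta=1$ and a sum-to-one constraint, as in minimum-volume KL-NMF, we have $\kappa\leq2/\min_q(C_q\widetilde h_q)$ for every $\lambda\geq0$ and every penalty satisfying Assumption~\ref{ass}.
\end{itemize}

\begin{remark}
A valid starting point is $\mu_0=\min_{q\in\mathcal{B}}g_q'(c/\gamma_q)/\gamma_q$, which is an endpoint of the usual bisection interval; see for example~\cite[Proposition~9]{BMN}. Indeed $\mu_0<t$, and an index attaining the minimum satisfies $\gamma_qy_q^\star(\mu_0)=c$. So $r(\mu_0)\geq0$, and either $\mu_0=\mu^\star$ or Proposition~\ref{prop:kappa} applies.
\end{remark}

\section{Conclusion}

We have derived the main result of~\cite{LGI} from the explicit form of the first two derivatives of the majorizer. The first derivative determines the multiplier. The scaling of the second controls every Newton step, with a constant that is valid on the whole interval $(\mu^\star,t)$. As in~\cite{LGI}, the analysis assumes that $y_q^\star(\mu)$ is evaluated exactly, although a closed form exists only for some values of $\beta$ and some penalties. A natural next step is to account for inexact evaluations in~\eqref{eq:step}.

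\small
\begin{thebibliography}{99}

\bibitem{BMN}
M.~Blondel, A.~F.~T. Martins, and V.~Niculae, \emph{Learning with Fenchel-Young losses}, arXiv:1901.02324, 2019.

\bibitem{FI}
C.~F\'evotte and J.~Idier, \emph{Algorithms for nonnegative matrix factorization with the $\beta$-divergence}, Neural Computation, 23 (2011), pp.~2421--2456.

\bibitem{HLG}
L.~T.~K. Hien, V.~Leplat, and N.~Gillis, \emph{Block majorization minimization with extrapolation and application to $\beta$-NMF}, arXiv:2401.06646, 2024.

\bibitem{KSJ}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi, \emph{Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients}, arXiv:1806.00413, 2018.

\bibitem{LS}
D.~D. Lee and H.~S. Seung, \emph{Algorithms for non-negative matrix factorization}, in Advances in Neural Information Processing Systems 13, 2001, pp.~556--562.

\bibitem{LGI}
V.~Leplat, N.~Gillis, and J.~Idier, \emph{Multiplicative updates for NMF with $\beta$-divergences under disjoint equality constraints}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~730--752. Corrected version: arXiv:2010.16223, whose numbering we follow.

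\bibitem{LHOG}
V.~Leplat, L.~T.~K. Hien, A.~Onwunta, and N.~Gillis, \emph{Deep nonnegative matrix factorization with beta divergences}, arXiv:2309.08249, 2023.

\bibitem{MGF}
A.~Marmin, J.~H. de~Morais~Goulart, and C.~F\'evotte, \emph{Majorization-minimization for sparse nonnegative matrix factorization with the $\beta$-divergence}, arXiv:2207.06316, 2022.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{PS}
M.~Patriksson and C.~Str\"omberg, \emph{Algorithms for the continuous nonlinear resource allocation problem---new implementations and numerical studies}, arXiv:1501.07035, 2015.

\bibitem{PTHO}
N.~Perraudin, A.~Teurtrie, C.~H\'ebert, and G.~Obozinski, \emph{Efficient algorithms for regularized Poisson non-negative matrix factorization}, arXiv:2404.16505, 2024.

\bibitem{YO}
Z.~Yang and E.~Oja, \emph{Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization}, IEEE Trans. Neural Networks, 22 (2011), pp.~1878--1891.

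\end{thebibliography}

\end{document}
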